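# How Much Analysis Does Imitation Learning with Supplementary Data Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-sampling-weighted behavioral cloning (ISW-BC) uses a discriminator to pick expert-like samples out of a sub-optimal dataset. Li, Xu, Qin, Yu and Luo (2023) proved that, under a condition on the features, the discriminator has a positive margin and the imitation gap is $\mathcal O(H^2|\mathcal S|/(N_{\rm E}+N_{\rm S}/\mu))$. Their proof combines a spectral analysis of the logistic loss, an imported reduction to supervised learning, and an estimate of the missing mass. We give a self-contained proof of both conclusions in under a page. It uses strict convexity, one Cauchy–Schwarz inequality, and the fact that a sample can be seen for the first time only once.

## 1. Introduction

Behavioral cloning from $N_{\rm E}$ trajectories of a deterministic expert has an imitation gap of order $H^2|\mathcal S|/N_{\rm E}$, where $H$ is the horizon and $\mathcal S$ the state space (Rajaraman et al., 2020). When demonstrations are scarce, one would also like to use $N_{\rm S}$ trajectories of a cheaper policy. Theorem 3 of Li et al. (2023a) shows that ISW-BC can do so. With suitable features, the effective sample size rises to $N_{\rm E}+N_{\rm S}/\mu$, where $\mu$ is a coverage coefficient.

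The longest part of their proof establishes quadratic growth of the discriminator's loss by following the eigenvalues of its Hessian along a segment. However, the theorem uses growth only between two fixed parameters, and the value of the growth constant cancels against the hypothesis. No estimate of curvature is therefore needed. Our contributions are as follows.

- We prove the theorem without auxiliary lemmas or results imported from learning theory. Table 1 lists what is removed, and Appendix A is the entire proof.
- We make two implicit points of the statement precise: the hypotheses are an event about the sample, and the threshold is chosen for each time step. Appendix B shows that both readings are needed, and recovers the explicit constants of the original proof.

*Table 1. Ingredients of the two proofs.*

| Task | Li et al. (2023a) | This paper |
|---|---|---|
| Growth constant | Taylor expansion, Hessian factorization, third derivatives, eigenvalues along a segment | Uniqueness of the minimizer |
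| Positive margin | Lipschitz lemma | The same inequality at one vector |
| Value gap | Closed form of the policy, imported total variation reduction | Cancellation of common trajectories |
| Rate | Change of measure, maximization of $t(1-t)^N$ | First appearances are disjoint events |

## 2. Related Work

The closest work is Li et al. (2023a), whose numbering we use when citing results. Its landscape analysis also appears in an earlier preprint (Li et al., 2023b), and a conference version of the work is Li et al. (2023c). We know of no proof of the theorem by another route. Our Cauchy–Schwarz step is the one inside their Lemma 1.

The other ideas we use are classical. Charging the learner only for trajectories on which it may leave the expert goes back to Ross & Bagnell (2010). Comparisons of whole trajectories are used by Rajaraman et al. (2020) and Foster et al. (2024). The probability of unseen outcomes is the missing mass of Good (1953), whose expectation Berend & Kontorovich (2012) bound by calculus. Bounding it by counting first appearances is folklore, in the spirit of the conversion of mistake bounds into batch guarantees (Littlestone, 1989).

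## 3. Preliminary

**Markov Decision Process.** Consider an episodic MDP with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, and rewards in $[0,1]$. A policy $\pi=(\pi_h)_{h\le H}$ has expected return $V(\pi)$ and state-action distribution $d_h^\pi$ at step $h$. The expert $\pi^{\rm E}$ is deterministic, and $\pi^\beta$ is an arbitrary behavior policy.

We record a sample as a triple $x=(h,s,a)$, and put
$$p(x)=d_h^{\pi^{\rm E}}(s,a),\qquad \mathcal X=\{x:p(x)>0\},\qquad \mu=\max_{x\in\mathcal X}\frac{p(x)}{d_h^{\pi^\beta}(s,a)}.$$
Since the expert is deterministic, $|\mathcal X|\le H|\mathcal S|$.

**Supplementary Data.** The sampling model is that of Li et al. (2023a).

**Assumption 1.** *There are $N_{\rm tot}\ge 1$ independent trajectories. Each is generated by $\pi^{\rm E}$ and placed in $\mathcal D^{\rm E}$ with probability $\eta$. Otherwise it is generated by $\pi^\beta$ and placed in $\mathcal D^{\rm S}$.*

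Write $N_{\rm E}=\eta N_{\rm tot}$ and $N_{\rm S}=(1-\eta)N_{\rm tot}$. Let $\mathcal Z$ be the set of triples occurring in $\mathcal D^{\rm U}=\mathcal D^{\rm E}\cup\mathcal D^{\rm S}$. Let $\widehat d_h^{\rm E}$ and $\widehat d_h^{\rm U}$ be the empirical distributions of the step-$h$ triples, with $\widehat d_h^{\rm E}=0$ if $\mathcal D^{\rm E}$ is empty.

**ISW-BC.** Fix features $\phi(x)\in\mathbb R^d$ and let $g(t)=\log(1+e^t)$. The discriminator's parameter $\theta_h^\star$ minimizes
$$\mathcal L_h(\theta)=\sum_x\widehat d_h^{\rm E}(x)\,g(-\langle\theta,\phi(x)\rangle)+\sum_x\widehat d_h^{\rm U}(x)\,g(\langle\theta,\phi(x)\rangle).\tag{1}$$
The weight of a step-$h$ triple is the discriminator's odds, $w(x)=\exp\langle\theta_h^\star,\phi(x)\rangle$. Given thresholds $\delta_h\ge0$, ISW-BC returns any tabular policy $\widehat\pi$ that maximizes
$$\sum_{x=(h,s,a)\in\mathcal Z:\ w(x)\ge\delta_h}\widehat d_h^{\rm U}(x)\,w(x)\log\pi_h(a|s).\tag{2}$$

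## 4. Imitation Gap of ISW-BC

Split the observed step-$h$ triples into the set $\mathcal G_h$ of those in $\mathcal X$ and the set $\mathcal B_h$ of the rest. In the notation of Li et al. (2023a), these are $\mathcal D_h^{\rm E}\cup\mathcal D_h^{{\rm S},1}$ and $\mathcal D_h^{{\rm S},2}$. A threshold $\delta_h$ is *separating* if $w\ge\delta_h$ on $\mathcal G_h$ and $w<\delta_h$ on $\mathcal B_h$.

**Assumption 2.** *Some $\bar\theta_h\in\mathbb R^d$ makes $\langle\bar\theta_h,\phi(x)\rangle$ positive on $\mathcal G_h$ and negative on $\mathcal B_h$.*

Li et al. take $\bar\theta_h$ to be a unit vector of maximum margin. We allow any choice. The margin is
$$\Delta_h(\theta)=\min_{x\in\mathcal G_h,\ x'\in\mathcal B_h}\langle\theta,\phi(x)-\phi(x')\rangle.$$
Let $z_h$ be a difference $\phi(x)-\phi(x')$ attaining this minimum at $\theta_h^\star$. Put $L_h=\|z_h\|$, which is positive by Assumption 2. A *growth constant* is any $\tau_h>0$ with
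$$\mathcal L_h(\bar\theta_h)\ge\mathcal L_h(\theta_h^\star)+\frac{\tau_h}{2}\|\bar\theta_h-\theta_h^\star\|^2.\tag{3}$$
These are the quantities $L_h$ and $\tau_h$ of the original theorem. Its feature condition is
$$\sqrt{\frac{2\big(\mathcal L_h(\bar\theta_h)-\mathcal L_h(\theta_h^\star)\big)}{\tau_h}}<\frac{\Delta_h(\bar\theta_h)}{L_h}.\tag{4}$$
If $\mathcal G_h$ or $\mathcal B_h$ is empty, we set $\Delta_h=+\infty$ and regard (4) as satisfied.

**Theorem 1** (Li et al., 2023a, Lemma 2 and Theorem 3)**.** *Consider a step $h$ at which $\theta_h^\star$ exists and Assumption 2 holds.*

*(a) If the observed step-$h$ features span $\mathbb R^d$, then a growth constant exists.*

*(b) If (4) holds for some growth constant, then $\Delta_h(\theta_h^\star)>0$ and a separating threshold exists.*

*Now suppose that Assumption 1 holds and $\mu<\infty$. Let $\mathcal E$ be the event that the hypotheses of (b) hold at every step.*

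*(c) If ISW-BC uses separating thresholds on $\mathcal E$, then*
$$\mathbb E\Big[\big(V(\pi^{\rm E})-V(\widehat\pi)\big)\,\mathbb I_{\mathcal E}\Big]\le\frac{H^2|\mathcal S|}{N_{\rm E}+N_{\rm S}/\mu}.$$

The proof is in Appendix A, and its idea is as follows. Condition (4) places $\theta_h^\star$ too close to $\bar\theta_h$ to reverse the sign of the inner product with $z_h$. The learner therefore copies every expert triple it has seen, and loses value only through unseen ones. Each new trajectory discovers unseen triples at a rate at least proportional to their mass, and there are at most $H|\mathcal S|$ discoveries to make.

**Remark 1.** Li et al. treat the hypotheses as always satisfied, in which case the indicator disappears and (c) is their bound. In general, removing the indicator costs at most $H\,\mathbb P(\mathcal E^c)$. They also write a single $\delta$, but their proof chooses it as a separating threshold after fixing $h$. Our notation $\delta_h$ records this dependence (see Appendix B.3).

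## 5. Conclusion

The guarantee for ISW-BC needs two facts: the weights rank expert triples above all others, and each trajectory has a chance of revealing each expert triple. Neither requires a study of curvature. As in the original theorem, the feature condition (4) remains a hypothesis, and finding features that satisfy it is a separate problem.

## A. Proof of Theorem 1

**Part (a).** The function $g$ is strictly convex and the observed features span $\mathbb R^d$, so $\mathcal L_h$ is strictly convex. Hence either $\bar\theta_h=\theta_h^\star$ or $\mathcal L_h(\bar\theta_h)>\mathcal L_h(\theta_h^\star)$. In both cases (3) holds for all small $\tau_h>0$.

**Part (b).** If $\mathcal B_h$ or $\mathcal G_h$ is empty, take $\delta_h$ zero or large, respectively. Otherwise, (3) says that the left side of (4) is at least $\|\bar\theta_h-\theta_h^\star\|$. By Cauchy–Schwarz,
$$\Delta_h(\theta_h^\star)=\langle\bar\theta_h,z_h\rangle-\langle\bar\theta_h-\theta_h^\star,z_h\rangle\ge\Delta_h(\bar\theta_h)-L_h\|\bar\theta_h-\theta_h^\star\|>0.$$
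Thus every weight on $\mathcal G_h$ exceeds every weight on $\mathcal B_h$, and $\delta_h=\min_{\mathcal G_h}w$ is separating.

**Part (c).** On $\mathcal E$, the sum (2) runs exactly over $\mathcal X\cap\mathcal Z$, with positive coefficients. Its terms are nonpositive, and the expert makes them all zero. Hence every maximizer has $\widehat\pi_h(a|s)=1$ for all $(h,s,a)\in\mathcal X\cap\mathcal Z$.

A trajectory whose triples all lie in $\mathcal X\cap\mathcal Z$ therefore has the same probability under $\widehat\pi$ and $\pi^{\rm E}$, and it cancels in the difference of values. Every other trajectory of the expert contains a triple of $\mathcal X\setminus\mathcal Z$. Since returns lie in $[0,H]$, a union bound gives
$$\big(V(\pi^{\rm E})-V(\widehat\pi)\big)\,\mathbb I_{\mathcal E}\le H\sum_{x\in\mathcal X}p(x)\,\mathbb I[x\notin\mathcal Z].\tag{5}$$

Fix $x\in\mathcal X$ and put $\kappa=\eta+(1-\eta)/\mu$. The first $i-1$ trajectories miss $x$ with probability at least $\mathbb P(x\notin\mathcal Z)$. Independently of them, trajectory $i$ contains $x$ with probability at least $\kappa p(x)$. As $x$ can appear for the first time only once,
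$$1\ge\sum_{i=1}^{N_{\rm tot}}\mathbb P(x\text{ first appears in trajectory }i)\ge N_{\rm tot}\,\kappa\,p(x)\,\mathbb P(x\notin\mathcal Z).\tag{6}$$
Here $N_{\rm tot}\kappa=N_{\rm E}+N_{\rm S}/\mu$. The sum in (5) thus has at most $H|\mathcal S|$ terms, each of expectation at most $1/(N_{\rm E}+N_{\rm S}/\mu)$. ∎

## B. Discussion

Nothing in this appendix is needed for Theorem 1.

### B.1. Explicit Constants

**The leading constant.** The original proof gives the factor $4/9$ inside the $\mathcal O(\cdot)$. To recover it, put $M=N_{\rm tot}\kappa$ and replace (6) by the standard estimate
$$p(x)\,\mathbb P(x\notin\mathcal Z)\le p(x)e^{-Mp(x)}\le\frac1{eM}.$$
This multiplies the bound in (c) by $1/e<4/9$.

**The growth constant.** Part (b) holds for every growth constant, so it covers the particular one computed by Li et al. That formula also has a short derivation. Write $\mathcal L_h(\theta)=\sum_jc_j\,g((B\theta)_j)$, where the rows of $B$ are the signed features of the samples in (1) and the $c_j>0$ are their empirical weights. Put
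$$u=B\theta_h^\star,\qquad v=B\bar\theta_h,\qquad\lambda=\min_jc_j\min\{g''(u_j),g''(v_j)\}.$$
Since $g''(t)=1/(2+2\cosh t)$ decreases in $|t|$, Taylor's theorem in one variable gives
$$c_jg(v_j)\ge c_jg(u_j)+c_jg'(u_j)(v_j-u_j)+\tfrac\lambda2(v_j-u_j)^2.$$
Sum over $j$. The linear terms add to zero because $\nabla\mathcal L_h(\theta_h^\star)=0$. Hence (3) holds with $\tau_h=\lambda\,\sigma_{\min}(B)^2$, which is positive when the features span $\mathbb R^d$.

### B.2. Other Ways of Collecting Data

Suppose that, conditionally on its predecessors, trajectory $i$ contains each $x\in\mathcal X$ with probability at least $\kappa_ip(x)$, for constants $\kappa_i>0$. Then (6) holds with $\sum_i\kappa_i$ in place of $N_{\rm tot}\kappa$, and the bound becomes $H^2|\mathcal S|/\sum_i\kappa_i$.

This covers fixed dataset sizes and adaptively chosen behavior policies. It also gives Theorem 7 of Li et al. (2023a), where a supplementary trajectory is an uncorrupted expert trajectory with probability $\eta'$. There one takes $\kappa_i=\eta+(1-\eta)\eta'$.

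### B.3. The Event and the Thresholds

**The hypotheses are an event.** Let $\eta<1$. With positive probability, the data consist of $N_{\rm tot}$ copies of one supplementary trajectory through some $x=(h,s,a)\in\mathcal X$. Then $\mathcal L_h(\theta)=g(\langle\theta,\phi(x)\rangle)$ has no minimizer unless $\phi(x)=0$, which Assumption 2 forbids. So $\mathbb P(\mathcal E)=1$ forces $\eta=1$. In that case every $\mathcal B_h$ is empty, and Theorem 1 applies with the common threshold $\delta=0$.

**A common threshold does not suffice in general.** Take $H=2$, $\mathcal S=\{1,2\}$, $\mathcal A=\{0,1\}$ and $\eta=1/4$. The reward equals the action, the expert always plays $1$, and each state is drawn independently of the past. At each step, let class $0$ consist of the triples with action $0$. For $k=1,2$, let class $k$ be the triple with state $k$ and action $1$. Prescribe the following class probabilities and auxiliary numbers.

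| $h$ | Expert law $d^{\rm E}$ | Union law $d^{\rm U}$ | $(\omega_0,\omega_1,\omega_2)$ | $b$ |
|---|---|---|---|---|
| 1 | $(0,6,2)/8$ | $(4,2,2)/8$ | $(1/3,\,1,\,3)$ | $1/2$ |
| 2 | $(0,3,67)/70$ | $(33,2,35)/70$ | $(1/32,\,1/4,\,2)$ | $1/8$ |

For $k=1,2$, the ratios $d_k^{\rm U}/d_k^{\rm E}$ lie in $(\eta,1]$. Hence a behavior policy with $\mu<\infty$ realizes the table.

Give class $k$ the feature $\phi_k=(\log(\omega_k/b),\,3)$. At $\theta^\circ=(1,\tfrac13\log b)$ the weights are $\omega_k$, and the population loss has gradient
$$\sum_k\frac{\omega_kd_k^{\rm U}-d_k^{\rm E}}{1+\omega_k}\,\phi_k\ \propto\ \phi_0-2\phi_1+\phi_2=0.$$
Its Hessian is positive definite. By the law of large numbers and the implicit function theorem, $\theta_h^\star\to\theta^\circ$ in probability as $N_{\rm tot}\to\infty$.

Once all classes are observed, the unit vector of maximum margin is $\bar\theta_h=(1,0)$, and it satisfies Assumption 2. For $\theta_h^\star$ near $\theta^\circ$ we have $L_h=\Delta_h(\bar\theta_h)$. With the largest growth constant, (4) then reads $\|\bar\theta_h-\theta_h^\star\|<1$. Since $\tfrac13|\log b|\le\log2<1$, it follows that $\mathbb P(\mathcal E)\to1$.

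Now consider any common threshold, even one that depends on the data. With probability tending to one, one of two cases occurs.

- The threshold keeps class $0$ at step $1$. The learner then plays action $0$ at state $1$ with probability $2/5+o(1)$, and the gap is at least $3/10-o(1)$.
- The threshold discards that class. Because $1/4<1/3$, it also discards all data at state $1$ of step $2$. The maximizer that acts uniformly there has a gap of at least $3/140$.

In neither case does the gap vanish. Theorem 1(c) therefore requires thresholds that depend on the step.
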